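\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mb}{\mathbf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{State-Sharing Distributed Nonsmooth Convex Optimization under Persistent Centered Link Noise: the Optimal Dimension-Free Pathwise Exponent Is $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed nonsmooth convex optimization over time-varying networks in which agents access their costs through first-order oracles and observe only noisy copies of their neighbors' decisions. We ask how fast these decisions can approach optimality, simultaneously at all times and with constants independent of the dimension. For Lipschitz costs on the Euclidean ball, one stochastic subgradient per agent and round, and centered link noise of size $t^{-\kappa}$, $0\le\kappa\le1$, the optimal exponent is $\min\{1/2,(1+2\kappa)/3\}$. Thus persistent noise forces the exponent $1/3$, and the centralized exponent $1/2$ is recovered exactly when $\kappa\ge1/4$. The upper bound holds almost surely under second-moment assumptions, for a method that uses common random signs. The lower bound holds on every network with at least two agents, with Gaussian noise and exact oracles, in dimension polynomial in the horizon. It allows arbitrary memory, randomization and nonlinear coding. It follows from a trade-off between the accuracy a method reaches and the squared errors it has incurred on the way.
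\end{abstract}

\section{Introduction}

Distributed subgradient methods \cite{NO} let a group of agents minimize a sum of private convex costs by exchanging their current decisions. In sensor networks and robotic systems these decisions reach the neighbors through noisy links or noisy measurements. A decision then has two jobs. It should be nearly optimal, and it is the only means by which its owner can tell the others anything.

Srivastava and Nedi\'c \cite{SN} showed that damping the consensus step gives almost sure convergence under persistent centered noise. For nonsmooth convex costs, Doan, Maguluri and Romberg \cite{DMR} obtained the expected rate $t^{-1/4}$, up to a logarithm, for time averages of such a scheme under random quantization. Smooth strongly convex costs on time-varying graphs are treated in \cite{RTM}. Faster nonsmooth rates are obtained in \cite{SRRG} by transmitting amplified differences instead of decisions. Yu, Ho, Yuan and Liu \cite{YHYL} analyzed a composite mirror descent method, DSCMD-N, under possibly biased link noise of size $r_t$. They proved the centralized rate $t^{-1/2}$ for running averages when $r_t$ is of order $1/t$. They also asked for almost sure results on the local sequences, and obtained convergence along subsequences and of the best iterate, without a rate.

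Three questions remain from this line of work. (i) How fast can the local sequences themselves converge along a sample path? (ii) Is the loss under persistent noise a defect of the known algorithms, or is it unavoidable? (iii) How quickly must the noise decay for the centralized exponent to be recovered? We address them for the problem
\begin{equation}\label{prob}
\min_{x\in\X}F(x),\qquad F(x)=\frac1N\sum_{i=1}^N\big[f_i(x)+\chi_i(x)\big],
\end{equation}
where agent $i$ has a first-order oracle for $f_i$ and knows the regularizer $\chi_i$.

The following count explains the answer. An agent that must stay $\epsilon$-optimal can perturb its decision by about $\epsilon$. Against noise of size $r$, it then needs about $r^2/\epsilon^2$ rounds to convey one vector. Accuracy $\epsilon$ calls for about $1/\epsilon$ vectors, hence for $r^2/\epsilon^3$ rounds. The main work is to prove that no method beats this count, although it might send many small fragments of vectors, or signal along directions in which $F$ is flat.

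The contributions are as follows.

(1) We prove a lower bound for all methods that communicate through their decisions and access their costs through first-order oracles (Theorem \ref{lower}). With Gaussian link noise and in high dimension, reaching accuracy $\epsilon$ requires an accumulated signal-to-noise ratio of order $1/\epsilon$. The signal available in a round is at most the disagreement, and at most the optimization error plus $\epsilon$, up to constants.

(2) We give a method for feasible sets that lie between two Euclidean balls (Theorem \ref{upper}). Under centered noise with bounded second moments, all its decisions have error $t^{-1/2}+(r_t^2/t)^{1/3}$ almost surely, up to logarithms and with a dimension-free maximal inequality. The agents need labels and common random signs, but not the network weights. A bias in the noise adds only its own size to the error.

(3) On the Euclidean ball with centered noise of size $t^{-\kappa}$, the two bounds identify the optimal dimension-free pathwise exponent as $\min\{1/2,(1+2\kappa)/3\}$ (Corollary \ref{rate}). For persistent centered noise they also show that the $\ell_p$ time average of the errors has optimal exponent $1/(1+p)$ for $1\le p\le2$ (Corollary \ref{lp}). Averages and individual iterates therefore have different optimal exponents.

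\textbf{Notation and terminology:} $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. We write $F^*=F(x^*)$ for the optimal value and $x_i^t$ for the decision of agent $i$ in round $t$. Put
\[
\Delta_t=\max_iF(x_i^t)-F^*,\qquad D_t=\max_{i,j}\|x_i^t-x_j^t\|,\qquad \hat x_i^T=\frac1T\sum_{t=1}^Tx_i^t .
\]
Constants $c,C>0$ may change from line to line. They never depend on the dimension $n$ or on the costs.

\section{Problem setting and preliminaries}

There are $N\ge2$ agents. Agent $i$ hears agent $j$ in round $t$ when $[P^t]_{ij}>0$.

\begin{ass}\label{A1}
The matrices $P^t$ are deterministic and row stochastic, and their positive entries are at least $\theta>0$. For some integer $B$ and every $s\ge0$, the union of the graphs of $P^{sB+1},\dots,P^{(s+1)B}$ is strongly connected.
\end{ass}

\begin{ass}\label{A2}
The set $\X\subset\R^n$ is closed and convex. It contains the ball of radius $\varrho>0$ about $0$ and lies in the unit ball. The functions $f_i,\chi_i:\R^n\to\R$ are convex and $1$-Lipschitz. Conditionally on the past, the oracle answer $\tilde g_i(x)$ has mean in $\partial f_i(x)$ and second moment at most $1$.
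\end{ass}

\begin{ass}\label{A3}
The link from $j$ to $i$ delivers $x_j^t+r_t\xi_{ij}^t$, where $r_t=rt^{-\kappa}$, $r>0$ and $0\le\kappa\le1$. Conditionally on everything up to the choice of the decisions of round $t$, the vector $\xi_{ij}^t$ has second moment at most $1$ and mean of norm at most $b\in[0,1]$.
\end{ass}

The noise is \emph{centered} if $b=0$ and \emph{persistent} if $\kappa=0$. The value $b=1$ places no restriction on the mean, as in \cite{YHYL}.

A \emph{state-sharing method} works as follows. In round $t$, agent $i$ chooses $x_i^t\in\X$ as an arbitrary measurable function of its past observations and of private and common random variables. It then observes what its incoming links deliver, and makes one oracle call at a point of its choice. There is no other communication. The method of \cite{SN} and DSCMD-N, with any mirror map, are of this kind. Our algorithm uses only the mixture that appears in DSCMD-N,
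\[
y_i^t=\sum_{j=1}^N[P^t]_{ij}(x_j^t+r_t\xi_{ij}^t).
\]

The lower bound rests on a matrix inequality. Davies and Simon \cite{DS} bounded the resolvent of a triangular contraction by a multiple of its order, using positivity of the Hermitian part. We use the same starting point and replace the order by a log-determinant.

\begin{lem}\label{tri}
Let $L$ be a strictly triangular complex matrix with $\|L\|<1$, and let $s=-\ln\det(I-L^*L)$. Then $\|(I-L)^{-1}\|\le2s+2$.
\end{lem}
\begin{proof}
The matrix $U=(I-L)^{-1}-I$ is strictly triangular. Hence $S=U+U^*$ has trace zero, and $\|U\|\le\|S\|_F$. Direct multiplication gives
\[
(I-L)^*(I+S)(I-L)=I-L^*L .
\]
Since $\det(I-L)=1$, the eigenvalues $\nu_j$ of $S$ exceed $-1$ and satisfy $\sum_j[\nu_j-\ln(1+\nu_j)]=s$. For $\nu>-1$ we have $\nu-\ln(1+\nu)\ge\nu^2/(2+2|\nu|)$. Therefore $\|S\|_F^2\le2s(1+\|S\|_F)$, which gives $\|S\|_F\le2s+1$.
\end{proof}

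\section{DPS-N Algorithm: main convergence results}

This section constructs the distributed perturbation signalling method for noisy networks, \textbf{DPS-N}. Time is divided into epochs $\{T,\dots,2T-1\}$, $T=1,2,4,\dots$. Agent $i$ keeps a base point $z_i\in\X$, initially $0$, and plays $x_i^t=z_i$ except during broadcasts. An epoch has two parameters, an amplitude $h\in(0,1]$ and an integer $K\ge1$. The agents know their labels and the constants in Assumptions \ref{A1}--\ref{A3}. At the start of round $t$ they see a common uniform sign $\sigma_t$, independent of the past.

We first describe the broadcast of one word. Fix $2^n$ unit vectors, called words, at mutual distances at least $1/4$. For $n=1$ take $\pm1$. For $n\ge2$, balls of radius $1/2$ about a maximal such family cover the shell $3/4\le\|x\|\le5/4$, so the family has at least $(5/2)^n-(3/2)^n\ge2^n$ members.

Put $\lambda=\theta/(2NB)$ and $\ell=\lceil3\ln(2T)\rceil$. A broadcast with tolerance $d\in\{0,2\}$ has $N-1$ phases, each consisting of $2N\ell$ blocks of $m$ rounds. Here $m$ is the least positive multiple of $2B$ with
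\[
m\ge15N^2\Big(\frac{80}{\varrho\lambda}\Big)^2\,\frac{d^2+r_T^2}{h^2}.
\]
Initially only the sender is informed. Throughout a phase, agent $j$ plays
\begin{equation}\label{play}
x_j^t=(1-h)z_j+h\varrho\,\sigma_t\omega_j\in\X,
\end{equation}
where $\omega_j$ is the word it holds, or $0$ if it is uninformed. After each block, an uninformed agent $i$ computes
\[
Y_i=\frac1{mh\varrho}\sum_{t\in\text{block}}\sigma_t\big(y_i^t-(1-h)z_i\big).
\]
If $\|Y_i\|\ge\lambda/2$, it records a vote for a word nearest to $Y_i/\|Y_i\|$. At the end of the phase it adopts a word that received at least $\ell$ votes in that phase, if there is one.

\begin{lem}\label{broad}
Suppose $br_T\le h\varrho\lambda/80$ and the base points are within distance $d$ of each other. Suppose a phase starts with all informed agents holding the sender's word $\omega$. With conditional probability at least $1-T^{-3}$, no agent adopts another word, and some uninformed agent, if any remains, adopts $\omega$.
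\end{lem}
\begin{proof}
In a block, $Y_i=\lambda_i\omega+e_i$, where $\lambda_i\ge0$ is the average weight that $i$ puts on informed agents and
\[
e_i=\frac1{mh\varrho}\sum_t\sigma_t\sum_j[P^t]_{ij}\big((1-h)(z_j-z_i)+r_t\xi_{ij}^t\big).
\]
The conditional means of the noise contribute at most $\lambda/80$ to $\|e_i\|$. The rest is a sum of martingale differences with second moment at most $(d^2+r_T^2)/(mh^2\varrho^2)$. Call the block good if $\max_i\|e_i\|\le\lambda/40$. By Chebyshev's inequality, each block is bad with conditional probability at most $1/(15N)$. So at least $\ell$ blocks are bad with probability at most
\[
\binom{2N\ell}{\ell}(15N)^{-\ell}\le(2e/15)^\ell\le e^{-\ell}\le T^{-3}.
\]

Assume that fewer than $\ell$ blocks are bad. If $i$ votes in a good block, then $\lambda_i>0$, and $Y_i/\|Y_i\|$ is within $2\|e_i\|/\|Y_i\|\le1/10$ of $\omega$. The vote is therefore correct, and no other word collects $\ell$ votes.

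Any $2B$ consecutive rounds contain a link from an informed to an uninformed agent. Thus in each block some uninformed $i$ has $\lambda_i\ge\lambda$. One agent has this property in at least $2\ell$ blocks, and it votes for $\omega$ in all the good ones.
\end{proof}

To broadcast a point of $\X$, the sender rounds it to a fixed $T^{-2}$-net of $\X$ with at most $(3T^2)^n$ points, and sends the index as $\lceil\log_2(3T^2)\rceil$ words. A missing or invalid index is read as the point $0$. An epoch consists of three steps.

\emph{Step 1.} Agent 1 broadcasts $z_1$ with tolerance $2$. Every agent, including agent 1, takes the rounded point as its base point. This repairs any disagreement left by earlier failures.

\emph{Step 2.} Put $M=\lceil T/(4K)\rceil$ and $u_i^0=c_i^0=\tilde c_i^0=0$. Bold letters denote $N$-tuples, and $(\Pi\mb a)_i=a_i-\frac1N\sum_ja_j$. For $k=1,\dots,K$, set
\[
\mb p^k=\Pi\Big(\tilde{\mb c}^{k-1}+\sum_{j<k}\tilde{\mb c}^j\Big).
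\]
Agent $i$ spends one round on each of the local updates $s=(k-1)M+1,\dots,kM$:
\begin{multline}\label{inner}
u_i^s=\arg\min_{u\in\X}\Big\{\ip{\tilde g_i(u_i^{s-1})+p_i^k}{u}+\chi_i(u)\\
+\tfrac12\|u-c_i^{k-1}\|^2+\tfrac{\sqrt T}2\|u-u_i^{s-1}\|^2\Big\}.
\end{multline}
Let $c_i^k$ be the average of these $M$ points. The agents in turn broadcast their $c_i^k$ with tolerance $0$, and $\tilde c_i^k$ denotes the rounded point.

\emph{Step 3.} The agents wait until the epoch ends. Each then takes the average of the $NK$ points $\tilde c_i^k$, $k\ge1$, as its base point.

There is a constant $A\ge80/(\varrho\lambda)$, depending only on $N,B,\theta,\varrho$, such that the broadcasts of an epoch occupy at most
\begin{equation}\label{cost}
\tfrac A2\ln^2(2T)\big[K+(1+Kr_T^2)/h^2\big]
\end{equation}
rounds. Call the epoch \emph{active} if $Abr_T\le h\le1$ and \eqref{cost} is at most $T/2$. Then $KM\le T/2$, so the three steps fit in the epoch. In an inactive epoch the agents do nothing.

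Step 2 is the primal--dual method of Chambolle and Pock \cite{CP} with local stochastic steps between exchanges. This idea is due to \cite{LLZ,SBBLM}; see also \cite{KBGF}. We include the analysis of the version used here.

\begin{lem}\label{epoch}
In an active epoch, all broadcasts succeed with probability at least $1-T^{-2}$, whatever happened earlier. When they do, the agents end with a common base point $z$ satisfying $F(z)-F^*\le3/K+Z_T$, where $Z_T\ge0$ and $\E Z_T\le19/\sqrt T$.
\end{lem}
\begin{proof}
An epoch contains at most $T$ phases, so the first claim follows from Lemma \ref{broad}. Assume that all broadcasts succeed.

Use the inner product $\ip{\mb a}{\mb a'}=\frac1N\sum_i\ip{a_i}{a_i'}$. The function $\mb F(\mb u)=\frac1N\sum_i(f_i+\chi_i)(u_i)$ is $2$-Lipschitz in the associated norm. Put $\mb x^*=(x^*,\dots,x^*)$, so that $\ip{\mb p^k}{\mb x^*}=0$. Let $\tilde{\mb g}^s$ be the oracle answers in update $s$, let $\boldsymbol\zeta^s$ be their centered part, and set
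\[
X_s=\frac{(1+\|\tilde{\mb g}^s\|)^2}{2\sqrt T}+\ip{\boldsymbol\zeta^s}{\mb x^*-\mb u^{s-1}}.
\]
Convexity, the Lipschitz bound on $f_i$ and Young's inequality give
\[
\ip{\tilde{\mb g}^s}{\mb u^s-\mb x^*}+\tfrac{\sqrt T}2\|\mb u^s-\mb u^{s-1}\|^2\ge\tfrac1N\textstyle\sum_i[f_i(u_i^s)-f_i(x^*)]-X_s .
\]
The objective in \eqref{inner} is $(1+\sqrt T)$-strongly convex. Comparing its values at $u_i^s$ and $x^*$, we obtain
\begin{multline*}
\mb F(\mb u^s)-F^*+\ip{\mb p^k}{\mb u^s}+\tfrac12\|\mb u^s-\mb c^{k-1}\|^2+\tfrac12\|\mb u^s-\mb x^*\|^2\\
\le\tfrac12\|\mb c^{k-1}-\mb x^*\|^2+\tfrac{\sqrt T}2\big(\|\mb u^{s-1}-\mb x^*\|^2-\|\mb u^s-\mb x^*\|^2\big)+X_s .
\end{multline*}
Average over the $M$ updates of stage $k$, apply Jensen's inequality on the left, and sum over $k$:
\begin{equation}\label{primal}
\sum_k\Big[\mb F(\mb c^k)-F^*+\ip{\mb p^k}{\mb c^k}+\tfrac12\|\mb c^k-\mb c^{k-1}\|^2\Big]\le\frac12+\frac{\sqrt T}{2M}+\frac1M\sum_sX_s .
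\end{equation}

Let $\mb q^k=\sum_{j\le k}\Pi\tilde{\mb c}^j$, and let $\mb q=\Pi\mb q$ have norm at most $2$. Expanding squares shows that
\[
\ip{\mb q-\mb p^k}{\tilde{\mb c}^k}\le\tfrac12\|\mb q-\mb q^{k-1}\|^2-\tfrac12\|\mb q-\mb q^k\|^2+\tfrac12\|\tilde{\mb c}^k-\tilde{\mb c}^{k-1}\|^2 .
\]
Since $\|\mb p^k\|\le K$, removing the tildes in this inequality costs at most $(K+8)T^{-2}\le9/T$. Sum over $k$, add \eqref{primal}, and maximize over $\mb q$. With $\bar{\mb c}=\frac1K\sum_k\mb c^k$ and $KM\ge T/4$, this gives
\[
\mb F(\bar{\mb c})+2\|\Pi\bar{\mb c}\|-F^*\le\frac5{2K}+\frac2{\sqrt T}+\frac9T+\frac1{KM}\sum_sX_s .
\]
The left side is at least $F(z)-F^*-2T^{-2}$. Take $Z_T=13/\sqrt T+|\frac1{KM}\sum_sX_s|$, which is defined whether or not the broadcasts succeed. By orthogonality of martingale differences, the last term has mean at most $2/\sqrt T+2/\sqrt{KM}\le6/\sqrt T$.
\end{proof}

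We can now bound all decisions at once.

\begin{thm}\label{upper}
Let Assumptions \ref{A1}--\ref{A3} hold, and put
\[
\varepsilon_t=\frac{\ln^2(2t)}{\sqrt t}+\Big(\frac{r_t^2\ln^2(2t)}t\Big)^{1/3}+br_t .
\]
Run DPS-N with $h=5A\varepsilon_T$ and $K=\lceil1/h\rceil$ in epoch $T$, the epoch being inactive if $h>1$. Then
\[
\E\Big[\sup_{t\ge1}\frac{\Delta_t+D_t}{\varepsilon_t}\Big]\le C,
\]
where $C$ depends only on $N,B,\theta,\varrho$. In particular, $\Delta_t+D_t=O(\varepsilon_t)$ almost surely.
\end{thm}
\begin{proof}
If $h\le1$, the bracket in \eqref{cost} is at most $3/h^2+2r_T^2/h^3$, and the choice of $h$ makes the epoch active. Also, $\varepsilon_t$ changes by at most an absolute factor when $t$ changes by a factor of at most $4$.

Let $t$ lie in epoch $T$. We always have $\Delta_t+D_t\le6$. If epoch $T$ or $T/2$ is inactive, then $\varepsilon_t\ge c$, and this bound suffices. Suppose both are active and all their broadcasts succeed. Throughout epoch $T$ the agents then have a common base point, within $T^{-2}$ of the point produced in epoch $T/2$. By \eqref{play}, each decision is within $2h$ of it.

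For an active epoch, let $Z_T'=Z_T$ if all broadcasts succeed and $Z_T'=Z_T+6$ otherwise. Let $Z_T'=0$ for an inactive epoch. By Lemma \ref{epoch}, in all cases
\[
\Delta_t+D_t\le C\varepsilon_t+Z'_{T/2}+Z'_T,\qquad \E Z_T'\le25/\sqrt T .
\]
The supremum in the theorem is therefore at most $C(1+\Lambda)$, where
\begin{equation}\label{Lam}
\Lambda=\sum_{T=1,2,4,\dots}\frac{\sqrt T\,Z_T'}{\ln^2(2T)},\qquad \E\Lambda\le\sum_{j\ge1}\frac{25}{(j\ln2)^2}<\infty .
\end{equation}
This proves the theorem.
\end{proof}

\section{Lower bound for all state-sharing methods}

The notation of this section is independent of Section 3. We take $\X$ to be the unit ball and $\chi_i=0$. The $\xi_{ij}^t$ are independent with law $\mathcal N(0,I_n/n)$, and $r_1,\dots,r_T$ are arbitrary positive numbers. We give the method extra power. Every agent hears every other agent in every round. It may make $Q_0$ oracle calls per round, each returning an exact value and subgradient. After round $T$, it may announce one further point of $\X$ as its output.

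Let $n=2m$ with $m$ even, and write $x=(u,w)\in\R^m\times\R^m$. Let $J_1,J_2$ be independent and uniformly distributed on the set of matrices with $J^\top=-J$ and $J^2=-I$. That is, each is a fixed matrix of this kind conjugated by a Haar orthogonal matrix. Fix a unit vector $v\in\R^m$ and an integer $k\ge1$. Define
\[
f_i(x)=\frac12\Big(\|w-J_iu\|-\frac{\ip vu}{4\sqrt k}\Big)\quad(i=1,2),\qquad f_i=0\quad(i\ge3).
\]
These functions are convex and $1$-Lipschitz. Put $R(x)=\frac12\sum_{i=1}^2\|w-J_iu\|$.

We reveal the matrices gradually, as is customary in matrix--vector query lower bounds \cite{SER}. Suppose $J_i$ has been revealed on an invariant subspace $V_i$, initially $\{0\}$. A \emph{probe} is a unit vector $q\perp V_i$ chosen from the information available, and its \emph{answer} is $a=J_iq$. Since $J_ia=-q$, the probe enlarges $V_i$ by $\spn(q,a)$. Invariance under the orthogonal maps that fix the revealed vectors gives, by induction:

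\begin{quote}
(U) Given the history, $J_1$ and $J_2$ are independent and uniform on $V_1^\perp$ and $V_2^\perp$. The answer to a probe $q$ of $J_i$ is uniform on the unit sphere of $(V_i+\R q)^\perp$.
\end{quote}

The first lemma says that an accurate point is long and nearly solves both equations $w=J_iu$.

\begin{lem}\label{obj}
With probability at least $1-Ck^4/\sqrt m$, where $C$ is absolute, every $x\in\X$ satisfies
\begin{equation}\label{sharp}
R(x)\le2N\big(F(x)-F^*\big)+1/k,
\end{equation}
and every $x\in\X$ with $F(x)-F^*\le1/(1024Nk)$ has $\|x\|\ge1/2$.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

Let party 1 be agent 1, and let party 2 consist of all other agents. Party $i$ has access to $J_i$. An oracle answer at $(u,w)$ is determined by $J_iu$ and $J_iw$, so it can be simulated by two probes. If a vector already lies in $V_i$, we probe a new direction chosen by a fixed rule. For the analysis, party $i$ also makes a call at $x_i^t$ just before the signals of round $t$ are delivered.

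Each party thus makes exactly $Q=2T(Q_0+1)$ probes, on a fixed schedule. List all probes and answers chronologically as $(q_l,a_l)$, $l\le2Q$, and let $I_i$ be the index set of party $i$. The family $\{q_l,a_l:l\in I_i\}$ is orthonormal. Define
\[
\Gamma_{lj}=\ip{a_l}{q_j},\qquad \I=-\ln\det(I-\Gamma^\top\Gamma)\in[0,\infty].
\]
Only the blocks $I_1\times I_2$ and $I_2\times I_1$ of $\Gamma$ are nonzero, and $\|\Gamma\|\le1$. The quantity $\I$ measures how well each party has probed the other's answers.

Fewer than $2N$ signals cross between the parties in each round. For such a signal, let $x$ be the transmitted decision and $V$ the receiving party's revealed subspace at delivery. Put
\[
W=\sum_{\text{crossing signals}}\dist(x,V\times V)^2/r_t^2 .
\]
The next lemma shows that $W$ controls $\I$, whatever code is used.

\begin{lem}\label{info}
If $m\ge24Q$ and $\gamma\ge1$, then $\PP(W\le\gamma,\ \I>48\gamma)\le C_*e^{-m}$. Here $C_*$ does not depend on $m$ or on the method, and $\ln C_*$ is bounded by a polynomial in $N$, $T$, $Q$ and $\ln(2+\sum_tr_t^{-2})$.
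\end{lem}
\begin{proof}
Fix a net of the unit ball of $\R^{4Q}$ with mesh $\nu=(2N\sum_tr_t^{-2})^{-1/2}$ and at most $(1+2/\nu)^{4Q}$ points. A \emph{guess} $g$ assigns a net point to each crossing signal. The first $2\dim V$ entries of that point, read as coordinates in the basis of probes and answers, define a vector $\tilde x\in V\times V$. Put
\[
W_g=\sum_{\text{crossing signals}}\|x-\tilde x\|^2/r_t^2 .
\]
By Pythagoras' theorem, $W\le\gamma$ implies $W_g\le\gamma+1\le2\gamma$ for some $g$. There are at most $(1+2/\nu)^{8NTQ}$ guesses.

Fix $g$. Let $\PP_g$ be the law of the run in which every crossing signal is $\tilde x+r_t\xi$ instead of $x+r_t\xi$. The density $\mathcal L=d\PP/d\PP_g$ is a product of Gaussian likelihood ratios. Each factor has conditional second moment $\exp(n\|x-\tilde x\|^2/r_t^2)$, so $\E_g[\mathcal L^2e^{-nW_g}]=1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{change}
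\PP(W_g\le2\gamma,\ \I>48\gamma)\le e^{2m\gamma}\,\PP_g(\I>48\gamma)^{1/2}.
\end{equation}

Under $\PP_g$, nothing that a party receives depends on the other party. Their histories are thus independent given the common randomness. Write $\I=\I_1+\I_2$ according to the two blocks of $\Gamma$. Then $e^{-\I_1}$ is the Gram determinant of the projections of $(a_l)_{l\in I_1}$ onto the orthogonal complement of $(q_j)_{j\in I_2}$. Hence
\[
e^{-\I_1}=\prod_{l\in I_1}\dist(a_l,E_l)^2,\qquad E_l=\spn\big(\{q_j:j\in I_2\}\cup\{a_j:j\in I_1,\ j<l\}\big).
\]

Condition on the common randomness, the whole history of party 2, and the history of party 1 up to the probe $q_l$. By (U), $a_l$ is uniform on the unit sphere of a subspace $E$ of dimension at least $m-2Q$. Since $\dim E_l\le2Q$, some subspace of codimension exactly $2Q$ in $E$ is orthogonal to $E_l$. Projecting onto it shows that $\dist(a_l,E_l)^2$ is at least a $\mathrm{Beta}(p,Q)$ variable with $p\ge m/2-2Q\ge5m/12$. The moment of order $-m/4$ of that variable is
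\[
\prod_{j=0}^{Q-1}\frac{p+j}{p+j-m/4}\le3^Q .
\]
Therefore $\E_ge^{m\I_1/4}\le3^{Q^2}$, and likewise for $\I_2$. It follows that $\PP_g(\I>48\gamma)\le2\cdot3^{Q^2}e^{-6m\gamma}$. Insert this in \eqref{change} and sum over $g$.
\end{proof}

A fresh answer is nearly orthogonal to all earlier probes, so $\Gamma$ is nearly triangular. An approximate common solution of the two equations yields an approximate eigenvector of $\Gamma$ with eigenvalue of modulus one. Lemma \ref{tri} shows that these two facts are compatible only if $\I$ is large.

\begin{lem}\label{geom}
Let $0<\tau\le1/16$ and $\eta=\tau/(18Q^2)$. Suppose that
\begin{equation}\label{fresh}
|\ip{a_l}{q_j}|\le\eta\quad\text{and}\quad|\ip{a_l}{a_j}|\le\eta\qquad\text{for all }j<l .
\end{equation}
Suppose that $x=(u,w)$ satisfies $1/2\le\|x\|\le1$ and, for $i=1,2$ and the final subspaces $V_i$,
\[
\|w-J_iu\|\le\tau,\qquad\dist(x,V_i\times V_i)\le2\tau .
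\]
Then $108\,\tau(\I+2)\ge1$.
\end{lem}
\begin{proof}
We may assume $\I<\infty$. Let $z=u+\ii w\in\mathbb C^m$, extend the inner product bilinearly, and put $\phi_l=\ip{a_l}z$. Each of the two halves of $\phi$ has norm at most $1$. We have $\|J_iz+\ii z\|=\sqrt2\|w-J_iu\|\le2\tau$, and for $l\in I_i$,
\[
\ip{q_l}z=\ip{a_l}{J_iz}=-\ii\phi_l+\ip{a_l}{J_iz+\ii z}.
\]
Expand the projection of $z$ onto $V_i+\ii V_i$ in the basis of probes and answers. Bessel's inequality gives
\begin{equation}\label{expand}
\Big\|z-\sum_{l\in I_i}\phi_l(a_l-\ii q_l)\Big\|\le4\tau\qquad(i=1,2).
\end{equation}
In particular $\sqrt2\|\phi\|\ge1/2-4\tau$, so $\|\phi\|\ge1/6$. Now pair the vector in \eqref{expand} with the answers of the other party. Bessel's inequality and \eqref{fresh} give
\[
\|(I+\ii\Gamma)\phi\|\le8\tau+2Q\eta .
\]

Let $\Gamma_0$ be the strictly upper triangular part of $\Gamma$, and put $\eta'=2Q\eta\le1$. The diagonal of $\Gamma$ is zero, so $\|\Gamma-\Gamma_0\|\le\eta'$ by \eqref{fresh}. Hence $\Gamma_0^\top\Gamma_0\preceq\Gamma^\top\Gamma+3\eta'I$. For $L=\Gamma_0/\sqrt{1+3\eta'}$ we obtain
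\[
I-L^\top L\succeq\frac{I-\Gamma^\top\Gamma}{1+3\eta'}\succ0,\qquad\|\Gamma-L\|\le4\eta'.
\]
Thus $-\ln\det(I-L^\top L)\le\I+6Q\eta'\le\I+1$ and $\|(I+\ii L)\phi\|\le8\tau+18Q\eta\le9\tau$. Lemma \ref{tri}, applied to $-\ii L$, gives $1/6\le(2\I+4)\,9\tau$.
\end{proof}

We now state the main result.

\begin{thm}\label{lower}
There is an absolute constant $c>0$ with the following property. Fix $N\ge2$, $T$, $Q_0$, positive numbers $r_1,\dots,r_T$, $\beta\ge1$ and $\delta\in(0,1)$. Let $n$ be divisible by $4$ and at least a fixed polynomial in $N,T,Q_0,\beta,1/\delta$ and $\ln(2+\sum_tr_t^{-2})$. Let $\X$ be the unit ball of $\R^n$, and let the $\xi_{ij}^t$ be independent with law $\mathcal N(0,I_n/n)$.

For every state-sharing method with $Q_0$ exact first-order oracle calls per agent and round, there are convex $1$-Lipschitz costs $f_i$, with $\chi_i=0$, such that with probability at least $1-\delta$ one of the following holds:
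\begin{enumerate}
\item[(a)] $\displaystyle\sum_{t=1}^T\frac{\min\{\Delta_t+1/\beta,\ D_t\}^2}{r_t^2}>\beta$;
\item[(b)] every decision up to round $T$, and every output, has optimization error greater than $c/(N^4\beta)$.
\end{enumerate}
\end{thm}
\begin{proof}
Use the random costs above, with $\gamma=72N^3\beta$, $k=\lceil21600\gamma\rceil+1$ and $\tau=4/k$. Assume $m\ge24Q$. We exclude four events of small probability.

First, we assume the conclusions of Lemma \ref{obj}. Second, we exclude the event in Lemma \ref{info}. Third, we assume \eqref{fresh}. By (U), each inner product there has second moment at most $2/m$, so \eqref{fresh} fails with probability at most $16Q^2/(m\eta^2)$.

Fourth, let $x=(u,w)$ be a decision or an output, and let $V_i$ be the revealed subspace when $x$ is chosen. Let $u',w'$ be the components of $u,w$ in $V_i^\perp$. Since $V_i$ and $V_i^\perp$ are invariant, $\|w-J_iu\|\ge\|w'-J_iu'\|$. By (U) and Chebyshev's inequality, $\ip{w'}{J_iu'}\le\frac12\|u'\|\|w'\|$ except with probability $8/m$. In that case
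\begin{equation}\label{near}
\dist(x,V_i\times V_i)\le\sqrt2\,\|w-J_iu\| ,
\end{equation}
and this remains true as $V_i$ grows. We assume \eqref{near} for $i=1,2$ and all $N(T+1)$ decisions and outputs. For $n$ as in the statement, the four excluded events have total probability at most $\delta$.

Suppose that (a) fails. Consider a crossing signal of round $t$ that carries $x$ to party $i$. The call at $x_i^t$ ensures that $x_i^t\in V_i\times V_i$, so $\dist(x,V_i\times V_i)\le D_t$. By \eqref{near} and \eqref{sharp}, this distance is also at most $3R(x)\le6N(\Delta_t+1/\beta)$. Hence $W\le2N\cdot36N^2\beta=\gamma$, and so $\I\le48\gamma$.

Suppose in addition that some decision or output $x$ has error at most $1/(1024Nk)$. By Lemma \ref{obj}, $\|x\|\ge1/2$ and $R(x)\le2/k$. Thus $\|w-J_iu\|\le\tau$ for $i=1,2$. By \eqref{near}, Lemma \ref{geom} applies and gives
\[
k\le432(\I+2)\le21600\gamma,
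\]
a contradiction. Since $k\le CN^3\beta$, alternative (b) holds.

The probability so far includes the choice of $(J_1,J_2)$. By Fubini's theorem, some fixed pair has failure probability at most $\delta$.
\end{proof}

\section{Optimal convergence rates}

Throughout this section, $\X$ is the unit ball, $b=0$, and we fix $r$, $\kappa$ and any network satisfying Assumption \ref{A1}. Constants may depend on these data. Call an exponent $\alpha$ \emph{attainable} if there are a constant $C$ and, in each dimension, a state-sharing method such that
\[
\E\Big[\sup_{t\ge1}t^\alpha\Delta_t\Big]\le C
\]
for all costs, oracles and noises satisfying Assumptions \ref{A2} and \ref{A3}.

\begin{cor}\label{rate}
Put $\alpha_0=(1+2\kappa)/3$.
\begin{enumerate}
\item[(i)] Let $\alpha>\alpha_0$, $C>0$ and $\delta>0$. In every sufficiently large dimension divisible by $4$, every state-sharing method has an instance with Gaussian noise and exact oracles on which each of the following events has probability at most $\delta$:
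\begin{gather*}
\{\Delta_t\le Ct^{-\alpha}\text{ for all }t\},\\
\{D_t\le Ct^{-\alpha}\text{ and }F(\hat x_1^t)-F^*\le Ct^{-\alpha}\text{ for all }t\}.
\end{gather*}
\item[(ii)] The supremum of the attainable exponents is $\min\{1/2,\alpha_0\}$. It equals $1/3$ for persistent noise, and it equals $1/2$ if and only if $\kappa\ge1/4$.
\end{enumerate}
\end{cor}
\begin{proof}
(i) Choose $\alpha_0<\alpha'<\alpha$. Apply Theorem \ref{lower} with $\beta=T^{\alpha'}$ and outputs $\hat x_i^T$. On either event, the sum in (a) is at most
\[
(C+1)^2r^{-2}\sum_{t\le T}t^{2\kappa-2\alpha_0}=O(T^{\alpha_0}).
\]
This is less than $\beta$ for large $T$. Also $CT^{-\alpha}<c/(N^4\beta)$ for large $T$, so (b) fails as well.

(ii) By Theorem \ref{upper}, every $\alpha<\min\{1/2,\alpha_0\}$ is attainable. Part (i) and Markov's inequality exclude $\alpha>\alpha_0$. Finally, any method making $Q$ stochastic subgradient calls has worst-case expected error at least $c/\sqrt Q$ for convex $1$-Lipschitz functions on $[-1,1]$ \cite{NY,ABRW}. Taking all $f_i$ equal and $Q=Nt$ excludes $\alpha>1/2$.
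\end{proof}

The answer changes if occasional large errors are tolerated. Let
\[
M_p(T)=\Big(\frac1T\sum_{t\le T}\Delta_t^p\Big)^{1/p}.
\]
By convexity, $F(\hat x_i^T)-F^*\le M_1(T)$.

\begin{cor}\label{lp}
Let $\kappa=0$ and $1\le p\le2$. Under Assumptions \ref{A1}--\ref{A3} with $b=0$, DPS-N with $h=1$ and $K=\lceil T^{1/(1+p)}\rceil$ in epoch $T$ satisfies
\[
\E M_p(T)\le C\,T^{-1/(1+p)}\ln^2(2T)\qquad\text{for all }T\ge1.
\]
Conversely, for each $T$ and every sufficiently large dimension divisible by $4$, every state-sharing method has an instance with Gaussian noise and exact oracles on which $\E M_p(T)\ge c\,T^{-1/(1+p)}$.
\end{cor}
\begin{proof}
With these parameters, all but a bounded number of epochs are active. By \eqref{cost}, at most $CT^{1/(1+p)}\ln^2(2T)$ of the first $T$ rounds belong to broadcasts, and $\Delta_t\le4$ in each of them. In the other rounds the agents play their base points. Lemma \ref{epoch} then gives $\Delta_t\le C(1+\Lambda)t^{-1/(1+p)}\ln^2(2t)$, with $\Lambda$ as in \eqref{Lam}. Summing the $p$th powers proves the upper bound.

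For the converse, apply Theorem \ref{lower} with $\delta=1/2$ and $\beta=\max\{1,(4/r^2)^{1/3}\}\,T^{1/(1+p)}$. Then $2T/(r\beta)^2\le\beta/2$. Alternative (a) therefore implies
\[
\sum_t\Delta_t^p\ge\frac14\sum_t\Delta_t^2\ge\frac{r^2\beta}{16},
\]
while (b) implies $M_p(T)\ge c/(N^4\beta)$. In both cases $M_p(T)\ge cT^{-1/(1+p)}$.
\end{proof}

\begin{rmk}
For $\kappa<1$, the bounds of \cite{YHYL} give at best the exponent $\kappa/2$ for running averages. With no assumption on the mean of the noise ($b=1$), Theorem \ref{upper} gives the exponent $\min\{\kappa,1/2\}$ for every local iterate, almost surely and up to logarithms. Unlike \cite{YHYL}, we work in Euclidean geometry, require $\X$ to have interior, and use noiseless local memory. For persistent centered noise, Theorem \ref{upper} improves the exponent $1/4$ of \cite{DMR} to $1/3$. Corollary \ref{rate}(i) shows that no state-sharing method has a better dimension-free pathwise exponent, even if one asks for it only from the disagreement and the running average together.
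\end{rmk}

\begin{rmk}
The noiseless lower bounds in \cite{AS,SBBLM,KBGF} count rounds of exchange and are of order $1/\epsilon$. They do not limit a method that sends a small amount of information in each of many rounds. Bit lower bounds for convex optimization go back to \cite{TL}, and \cite{DKS} proves one for finding a vector near the intersection of two random subspaces, a problem related to our instance. Lower bounds for sending gradients to a server over a noisy channel appear in \cite{JMT}. In those works a signal does not have to be a good decision. The conflict between acting and signalling is familiar from Witsenhausen's example \cite{Wit}. Here it is quantified by \eqref{sharp}, \eqref{near} and Lemmas \ref{info} and \ref{geom}.
\end{rmk}

\section{Conclusion}

When agents communicate only through their decisions, persistent link noise changes the optimal exponent of nonsmooth convex optimization. On the Euclidean ball with centered noise, the dimension-free pathwise exponent is $1/3$. It rises to $1/2$ as the noise decay exponent rises to $1/4$. The lower bound assumes oracle access to the costs and a dimension that grows with the horizon, so it does not describe the limit $t\to\infty$ in a fixed dimension. We have not optimized the logarithmic factors, the dependence on the network, or the local cost of encoding and decoding.

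\section{Appendix}
\subsection{Proof of Lemma \ref{obj}}
\begin{proof}
Put $K=256k$, $O=J_2^{-1}J_1$ and $v_j=O^jv$. The matrix $O$ is orthogonal, and
\begin{equation}\label{res}
\|Ou-u\|=\|J_1u-J_2u\|\le2R(x).
\end{equation}

We first show that the $v_j$ are nearly orthogonal. We may assume $m\ge8K$. Let $y_0=v$, and obtain $y_1,\dots,y_{4K}$ by applying $J_1$ and $J_2^{-1}=-J_2$ alternately, so that $y_{2j}=v_j$. Reveal these vectors in order. Let $\pi_j$ be the norm of the projection of $y_j$ onto $\spn(y_0,\dots,y_{j-1})$, with $\pi_0=0$.

Just before step $j$, the revealed subspace of the matrix to be applied lies in $\spn(y_0,\dots,y_{j-2})$. So $y_j$ is a vector of norm at most $\pi_{j-1}$ plus a multiple, of modulus at most one, of a fresh answer. By (U),
\[
\E\pi_j\le\E\pi_{j-1}+\sqrt{j/(m-j)} .
\]
Markov's inequality and a union bound show that, with probability at least $1-Ck^4/\sqrt m$, we have $|\ip v{v_j}|\le1/(2K)$ for $1\le j\le2K$. Assume this. Since $\ip{v_j}{v_l}=\ip v{v_{|j-l|}}$, the Gram matrix of $(v_j)_{|j|\le K}$ is at most $2I$.

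Write $H=NF$ and $H^*=NF^*$, so that $H(x)=R(x)-\ip vu/(4\sqrt k)$. We have
\[
v=\bar v+(I-O)p,\qquad\bar v=\frac1k\sum_{j=0}^{k-1}v_j,\qquad p=\sum_{j=0}^{k-1}\Big(1-\frac{j+1}k\Big)v_j,
\]
with $\|\bar v\|^2\le2/k$ and $\|p\|^2\le k$. By \eqref{res}, $\ip vu\le\sqrt{2/k}+2\sqrt k\,R(x)$ on $\X$. Hence $H(x)\ge R(x)/2-1/(2k)$. Since $H^*\le H(0)=0$, this proves \eqref{sharp}.

Next let $u^\circ=\sum_{|j|\le K}(K-|j|)v_j$. Then
\[
\|u^\circ\|^2\le2K^3,\qquad\|Ou^\circ-u^\circ\|^2\le4K,\qquad\ip v{u^\circ}\ge K/2 .
\]
The point $x^\circ=(u^\circ,J_1u^\circ)/(2K^{3/2})$ therefore lies in $\X$, and
\[
H^*\le H(x^\circ)\le\frac1{2K}-\frac1{16\sqrt{kK}}=-\frac1{512k}.
\]
If $F(x)-F^*\le1/(1024Nk)$, it follows that $H(x)\le H^*/2$. Positive homogeneity gives $H(x)\ge\|x\|H^*$. As $H^*<0$, we conclude that $\|x\|\ge1/2$.
\end{proof}

\end{document}
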